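# Ising Model Selection Beyond the Spin-Glass Transition: The Optimal Learning Curve on Random Regular Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which edges of a diluted spin glass can be learned from $M$ independent samples. The model lives on a random $d$-regular graph with $N$ vertices, and its couplings are $\pm K$ with independent fair signs, where $K=\beta/\sqrt d$. We let $N\to\infty$ and then $d\to\infty$. The parameter $\beta>0$ is fixed but arbitrary, so the spin-glass phase $\beta>1$ is included.

Each edge $e$ has a weight $W_e$, the average product of the variances of its two spins after a bounded number of other spins are pinned. Apart from an arbitrarily small fraction of the edges, $e$ is learnable when $MK^2W_e$ exceeds $2\log N$ by a fixed factor, and is not learnable when it falls short by a fixed factor. The positive half is attained by thresholded $\ell_1$-regularized linear regression with a ridge term, after the samples are centered according to their pinned spins. The negative half holds for every estimator that reports at most $N\log N$ pairs. The proofs use no replica or cavity ansatz.

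## 1 Introduction

Ising model selection is the problem of recovering the interaction graph of an Ising model from samples. For bounded degrees and couplings bounded away from zero and infinity, $O(\log N)$ samples suffice at every temperature [4, 5, 6]. These are worst-case guarantees, and their constants grow exponentially in $dK$. Statistical mechanics asks a finer question: exactly how much of a *typical* graph can be recovered from a given amount of data?

Meng, Obuchi and Kabashima [1] studied this question for $\ell_1$-regularized linear regression ($\ell_1$-LinR) on random regular (RR) graphs. In the paramagnetic phase $(d-1)\tanh^2K<1$, their replica calculation predicts that the best choice of penalty needs $2\log N/\tanh^2K$ samples. They conjectured that $\ell_1$-LinR starts to fail at the phase transition, and they left the removal of the paramagnetic assumption open. This raises two questions. What replaces their formula in the glass phase? And does a quadratic loss give up anything against the best possible estimator?

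In this paper we answer both for RR graphs of large degree with randomly signed couplings.

### 1.1 Contributions

All results concern $K=\beta/\sqrt d$ with $\beta$ fixed, in the limit $N\to\infty$ followed by $d\to\infty$. They allow errors on an arbitrarily small fraction of the edges.

First, we obtain the optimal learning curve at every $\beta$, edge by edge. The critical sample size for an edge $e$ is $2\log N/(K^2W_e)$ (Theorems 2 and 3). For $\beta\le1$, almost all weights tend to one, so the formula of [1] is the information-theoretic threshold. For $\beta>1$, recovering almost all edges takes at least $\beta^2$ times as many samples as that formula gives (Corollary 4).

Second, a linear regression attains this curve. We sort the samples by the values of a bounded number of spins, subtract the mean of each group, and solve one convex quadratic program per vertex. Thus neither the quadratic loss nor the requirement of polynomial time costs anything at leading order, even in the glass phase.

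Third, we prove the structural facts behind these results (Theorem 1). After pinning, point-to-set correlations vanish in our limit and the entropy has the Thouless–Anderson–Palmer (TAP) form.

### 1.2 Related works

A sequel [2] to [1] proves that $\ell_1$-LinR is consistent on RR graphs when $(d-1)\tanh K<1$, and treats general tree-like paramagnets with post-thresholding. Bento and Montanari [3] relate the failure of several simple estimators to long-range correlations. Chandrasekaran and Klivans [7] learn spin glasses in polynomial time at low temperature. Worst-case lower bounds for exact and approximate recovery appear in [8, 9]. None of these works identifies the optimal constant in a glass phase.

Grouping samples by thermodynamic state before a mean-field inversion was proposed, without proof, by Nguyen and Berg [10] and by Decelle and Ricci-Tersenghi [11]. Our estimator is a version of their idea, combined with the elastic net [20].

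The proofs borrow several tools. The pinning lemma is from [12, 13]. Lemma 6 is a variant of the Bethe state decomposition of Coja-Oghlan and Perkins [14]; we prove it for pins chosen without knowledge of the graph. Lemma 7 adapts the counting behind entropy inequalities for typical processes [15]. We also use the area argument of coding theory [16], the Gaussian approximation of tree recursions [18], and the link between area arguments and all-or-nothing transitions [19]. The TAP entropy and Plefka's condition come from [21]; see [22] for rigorous TAP theory in fully connected models.

## 2 Background and Problem Setup

### 2.1 Ising model

Let $N$ be even, and let $G=([N],E)$ be a uniformly random simple $d$-regular graph. Write $\partial i$ for the set of neighbors of $i$. The couplings $J_e$, $e\in E$, are independent and uniform on $\{-K,K\}$, with $K=\beta/\sqrt d$. We denote the signed graph by $\Gamma$. Its Gibbs measure is
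$$\mu(s)\propto\exp\Big(\sum_{ij\in E}J_{ij}s_is_j\Big),\qquad s\in\{-1,1\}^N .$$
As $d\to\infty$, the phase boundary $(d-1)\tanh^2K=1$ becomes $\beta=1$. For a fixed $c>0$, we observe
$$M=\lceil c\log N/K^2\rceil$$
independent samples $s^{(1)},\dots,s^{(M)}$ from $\mu$.

### 2.2 Stratified $\ell_1$-regularized linear regression

Fix an integer $\kappa$ and draw $k$ uniformly from $\{0,\dots,\kappa-1\}$, independently of everything else. The *stratum* of a configuration is $a=(s_1,\dots,s_k)$. Let $w_a$ be its probability and $\mu_a$ the conditional measure. Define
$$m_u^a=\mu_a(s_u),\qquad V_u^a=1-(m_u^a)^2,\qquad W_{iu}=\sum_aw_aV_i^aV_u^a .$$
Let $\hat w_a$ and $\hat m^a_u$ be the empirical frequencies and means, and let $\hat W_{iu}$ be the resulting plug-in estimate. Empty strata are omitted.

Center each sample within its stratum, $x_u^{(l)}=s_u^{(l)}-\hat m_u^{a(l)}$. Given parameters $\eta,\Lambda>0$, set
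$$\sigma=\sqrt{\log N/M},\qquad \lambda_{iu}=\sigma\sqrt{2(\hat W_{iu}+\eta)}.$$
For every vertex $i$, compute
$$\hat\theta=\arg\min_\theta\ \frac1{2M}\sum_{l=1}^M\Big(x_i^{(l)}-\sum_{u\ne i}\theta_ux_u^{(l)}\Big)^2+\frac\Lambda2\|\theta\|_2^2+\sum_{u\neq i}\lambda_{iu}|\theta_u|. \tag{1}$$
Report the pair $iu$ if $\Lambda|\hat\theta_u|>\eta\sigma$. Let $\hat E_{\rm lin}$ be the set of all reported pairs. This estimator runs in polynomial time.

## 3 Statistical Mechanics Analysis

### 3.1 Problem formulation

We write
$$\overline{\lim}=\limsup_{d\to\infty}\ \limsup_{\kappa\to\infty}\ \limsup_{N\to\infty},$$
and $f=o(g)$ means $\overline{\lim}\,|f/g|=0$. In particular, the number of pins does not grow with $N$.

The expectation $\mathbb E$ is over $\Gamma$, $k$ and the data. When a stratum $a$ or vertices $i,u$ appear without being summed, they are also averaged: $a$ has law $w$, and $i,u$ are independent and uniform. Entropy and mutual information, in nats, are denoted by $\mathsf H$ and $\mathsf I$. The entropy of a spin with mean $m$ is $h(m)$.

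The precision of an estimate $\hat E$ is $|\hat E\cap E|/|\hat E|$, and its recall is $|\hat E\cap E|/|E|$. We call an estimator *admissible* if it reports at most $N\log N$ pairs. This is far weaker than requiring precision bounded away from zero. An admissible estimator may be randomized and may know $d,\beta,k$.

### 3.2 Computation of the entropy density

Let $v_a=N^{-1}\sum_iV_i^a$. The point-to-set correlation that remains after pinning is
$$D_R(i)=\sum_aw_a\operatorname{Var}_{\mu_a}\Big(\mu_a\big(s_i\mid s_u:\operatorname{dist}(i,u)\ge R\big)\Big).$$

**Theorem 1.** *For every $\beta>0$:*

*(a)* $\ \mathbb E\,\mathsf H(\mu)/N=\mathbb E\big[h(m_i^a)-\beta^2v_a^2/4\big]+o(1)$.

*(b)* $\ \lim_{R\to\infty}\overline{\lim}\ \mathbb ED_R(i)=0$.

*(c)* $\ \mathbb E\big(\beta^2N^{-1}\sum_i(V_i^a)^2-1\big)_+=o(1)$.

*(d)* $\ \lim_{z\downarrow0}\overline{\lim}\ \mathbb P(V_i^a\le z)=0$. *If $\beta\le1$, then $\mathbb E(m_i^a)^2=o(1)$.*

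Part (c) is Plefka's condition. The proof, in Appendices A–D, compares two bounds on the entropy. Counting graphs shows that the entropy is at most the TAP value in (a). Integrating an estimation error along a Gaussian channel shows that it is at least the TAP value plus a signed area. The symmetry of the couplings makes this area strictly positive unless (b) holds.

### 3.3 High-dimensional asymptotic result

For $\varepsilon>0$, define the *strong* and *weak* edges by
$$E^+_\varepsilon=\{e\in E:cW_e\ge2+\varepsilon\},\qquad E^-_\varepsilon=\{e\in E:cW_e\le2-\varepsilon\}.$$

**Theorem 2.** *For all $\beta,c,\varepsilon>0$ there are $\eta,\Lambda>0$ such that*
$$\overline{\lim}\ \frac{\mathbb E\big[\,|\hat E_{\rm lin}\setminus E|+|E^+_\varepsilon\setminus\hat E_{\rm lin}|\,\big]}{|E|}\le\varepsilon .$$

**Theorem 3.** *For all $\beta,c,\varepsilon>0$,*
$$\overline{\lim}\ \sup_{\hat E\ \mathrm{admissible}}\frac{\mathbb E\,|\hat E\cap E^-_\varepsilon|}{|E|}=0 .$$

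Up to an arbitrarily small change in $c$, the best possible recall is therefore the fraction of edges with $W_e>2/c$. The regression (1) attains it with an arbitrarily small number of false positives per edge.

**Corollary 4.** *Say that (1) is $\varepsilon$-accurate if $\overline{\lim}\ \mathbb E|\hat E_{\rm lin}\triangle E|/|E|\le\varepsilon$ for some $\eta,\Lambda$.*

*(a) Let $\beta\le1$. If $c>2$, then (1) is $\varepsilon$-accurate for every $\varepsilon>0$. If $c<2$, every admissible estimator has expected recall $o(1)$.*

*(b) Let $\beta>1$. Every admissible estimator has expected recall at most $c/(2\beta^2)+o(1)$.*

*(c) For all $\beta,\varepsilon>0$, (1) is $\varepsilon$-accurate once $c$ is large enough.*

The proofs are in Appendices E and F.

## 4 Discussions

The threshold has a simple reading. After centering, the empirical covariance of two adjacent spins has mean about $\pm KW_e$. For an unrelated pair with the same weight, it has standard deviation about $\sqrt{W_e/M}$. The true neighbor stands out among $N$ candidates when $MK^2W_e>2\log N$.

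In a glass phase this reasoning could fail in two ways. A stratum might still be a mixture of many states, which would create spurious correlations much larger than $K$. Theorem 1(b) shows that the responsible part of a typical spin has small variance, and the regression absorbs it. The samples might also carry information about the graph that pair statistics miss. Theorem 1(a) rules this out.

Our estimator differs from plain $\ell_1$-LinR by stratification, penalty weights, a ridge term and thresholding. We make no claim about the conjecture of [1] for the plain estimator. We also do not claim a closed form for the distribution of $W_e$ when $\beta>1$, or that it converges. Theorems 2 and 3 compare estimators on the same instance and do not need this.

## 5 Conclusion

For randomly signed RR graphs of large degree, we have found the optimal learning curve at every fixed $\beta=K\sqrt d$ and shown that a stratified linear regression attains it. The main open case is a fixed small degree. There the Gaussian approximation behind Lemma 8 is unavailable, and a different argument for the decay of point-to-set correlations is needed.

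## Appendix A. Local structure of the strata

A random quantity is *negligible* if, for every fixed $d$, its expected absolute value vanishes as $N\to\infty$ and then $\kappa\to\infty$. It remains negligible after multiplication by any function of $d$. Constants in $O(K^r)$ and $O(dK^3)$ do not depend on $d,\kappa,N$, whereas constants in $O(N)$ may depend on $d,\kappa$. Note that $dK^3\to0$.

We use two facts about RR graphs. First, for fixed $d$ the configuration model is simple with probability bounded away from zero [23]. Hence negligibility may be proved in that model, and $\mathsf H(\Gamma)\ge|E|\log N-O(N)$.

Second, with probability tending to one, all nontrivial adjacency eigenvalues have modulus at most $3\sqrt d$ [24]. On this event, every $f\in[0,1]^N$ with average $\bar f$ satisfies
$$\frac1N\sum_i\Big(\frac1d\sum_{j\in\partial i}f_j-\bar f\Big)^2\le\frac9d. \tag{2}$$
Taking $f=V^a$ gives
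$$\frac1{|E|}\sum_{e\in E}W_e=\sum_aw_av_a^2+O(d^{-1/2}). \tag{3}$$

**Lemma 5.** *Let $B$ be a random set of at most $b$ vertices, chosen independently of $k$, such that the law of $(\Gamma,B)$ is invariant under relabelling. For an independent uniform vertex $u$,*
$$\mathbb E\,\mathsf I_\mu(s_B;s_u\mid a)\le b/\kappa+\kappa/N.$$

*Proof.* By the chain rule, $\sum_{k<\kappa}\mathsf I_\mu(s_B;s_{k+1}\mid s_1,\dots,s_k)\le b\log2$. By invariance, replacing $k+1$ by any $u>k$ leaves the expectation of a term unchanged. Finally, $\mathbb P(u\le k)\le\kappa/N$. ∎

Let $T_R(i)$ be the ball of radius $R$ around $i$. For fixed $R$, it is a tree without pins with probability tending to one.

**Lemma 6.** *Fix $R$. The law under $\mu_a$ of the spins in $T_R(i)$ is within negligible total variation distance of an Ising measure on that tree, with the couplings of $\Gamma$ and with external fields only at the leaves.*

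*Proof.* We work in the configuration model. Adding or deleting a bounded number of edges multiplies the Gibbs measure by a density bounded above and below. It therefore changes the probabilities of conditioning events, and the total variation errors below, by bounded factors.

*Step 1: auxiliary pins.* Fix $b\ge2$ and $\kappa'$. Choose independent uniform edges $f_1,\dots,f_b,e_1,\dots,e_{\kappa'}$ and a uniform $k'\in\{0,\dots,\kappa'-1\}$. With probability tending to one, these edges are disjoint non-loops that avoid the pins. Let $a'$ consist of the spins at the ends of $e_1,\dots,e_{k'}$.

Apply the chain rule of Lemma 5 to the sequence $e_1,e_2,\dots$. It shows that, given $(a,a')$, the expected mutual information between the spins on $f_l$ and those on $f_1,\dots,f_{l-1}$ is at most $2b/\kappa'$. By Pinsker's inequality, the $b$ pairs of spins are conditionally independent up to an expected error that vanishes as $\kappa'\to\infty$, uniformly in $\kappa$.

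*Step 2: independent cavities.* Delete $f_1,\dots,f_b$ to obtain $G^-$. Each deleted factor involves only one pair, so the pairs remain approximately independent in $G^-$.

Given $G^-$ and all pin locations, the pairing of its $2b$ free half-edges is uniform. There are boundedly many pairings, so approximate independence of the pairs holds for all pairings at once. Any two half-edges are separated by some pairing. Hence all $2b$ spins are approximately independent in $G^-$, given $(a,a')$.

*Step 3: removing $a'$.* Let $\pi(J;m,m')$ be the unique law proportional to $e^{Jss'+xs+x's'}$ that has means $m,m'$. It is continuous in $(m,m')\in(-1,1)^2$, and all unpinned means lie in $[-\tanh dK,\tanh dK]$. Restore the deleted edges. By Step 2, the law of the $2b$ spins given $(a,a')$ is close to $\bigotimes_l\pi(J_{f_l};\cdot,\cdot)$, evaluated at the conditional means given $(a,a')$.

Each end of $f_l$ is a uniform vertex. By Lemma 5, its means given $(a,a')$ and given $a$ differ negligibly for fixed $\kappa'$. So the approximating law may be taken not to depend on $a'$. Average over $a'$, let $N$ and $\kappa$ tend to infinity, and then let $\kappa'\to\infty$. Deleting the edges again shows that, given $a$ alone, the $2b$ spins are independent in $G^-$ up to a negligible error.

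*Step 4: balls.* Take two independent uniform vertices and delete all vertices at distance less than $R$ from them. Using two balls keeps the number of remaining vertices even. Up to an error that vanishes with $N$, the remaining graph has the law of $G^-$ on this smaller vertex set, with $b=d(d-1)^{R-1}$. Its free half-edges lie at the leaves of the two balls. Their spins are independent by Step 3, and restoring the trees proves the lemma. ∎

In any Ising measure on a tree with couplings $\pm K$ and arbitrary fields,
$$|\operatorname{Cov}(s_i,s_u)|\le K^{\operatorname{dist}(i,u)},\qquad \operatorname{Cov}(s_i,s_j)=J_{ij}\operatorname{Var}(s_i)\operatorname{Var}(s_j)+O(K^2)\quad(j\in\partial i). \tag{4}$$
For the first bound, the spins on a path form a Markov chain whose conditional means have slope at most $\tanh K$. For the second, the law of an adjacent pair is proportional to $(1+ss'\tanh J)(1+bs)(1+b's')$ for some $b,b'\in[-1,1]$, and we expand in $J$.

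## Appendix B. Upper bound on the entropy

**Lemma 7.** *There is a function $\mathcal L$ of $(\Gamma,k)$, which includes $k$ and has $\mathsf H(\mathcal L)=O(N)$, with the following property. Let $\Gamma'$ be any random set of signed edges of $\Gamma$. Let $X'$ consist of $M'\sim c'\log N/K^2$ samples, with $c'>0$ fixed, that are independent of $(\Gamma',k)$ given $\Gamma$. Then, uniformly in $\Gamma'$,*
$$\mathsf H(X'\mid\Gamma',\mathcal L)\le M'\,\mathbb E\Big[Nh(m_i^a)-\frac{K^2}2\sum_{e\in\Gamma'}W_e\Big]+o(M'N).$$

*Proof.* Assume $K<1/8$, and fix a large integer $n$ depending only on $d$. Round each $m_i^a$ to a nearest point $\tilde m_i^a$ of the grid $\{j/n:|j|<n\}$. Let $\mathcal L$ consist of $k$ and all the rounded values.

For a grid vector $\tilde m$ and a block $S=(s^1,\dots,s^n)$ of configurations, put
$$p_{\tilde m}(S)=\prod_{l,i}\frac{1+\tilde m_is_i^l}2,\qquad U_{ij}^J(S)=\prod_{l=1}^n\big(1+J(s_i^l-\tilde m_i)(s_j^l-\tilde m_j)\big).$$
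Call $S$ *good* if $\sum_{i<j}\sum_{J=\pm K}U_{ij}^J(S)\le nN^2$. Define
$$Q_{\Gamma',\tilde m}(S)=\mathbf 1\{S\text{ good}\}\,p_{\tilde m}(S)\prod_{e\in\Gamma'}U_e^{J_e}(S).$$

*Normalization.* In the configuration model, $r$ given pairs are all edges with probability at most
$$\frac{d^{2r}}{(dN-1)(dN-3)\cdots(dN-2r+1)}\le\Big(\frac{2ed}N\Big)^r.$$
Sum over all grid vectors and all subsets of $\Gamma$. By the definition of goodness,
$$\mathbb E\sum_{\tilde m}\sum_{\Gamma'\subseteq\Gamma}\sum_SQ_{\Gamma',\tilde m}(S)\le(2n)^N\sum_{r\le dN/2}\frac{(2ednN)^r}{r!}\le(2n)^Nn^{dN/2}e^{2edN}.$$
By Markov's inequality, except with probability $e^{-N}$, all the measures $Q_{\Gamma',\tilde m}$ have mass at most $n^{C_dN}$. The constant $C_d$ depends only on $d$, and conditioning on simplicity does not affect this conclusion.

*Code length.* Encode a block using the equal mixture of the uniform law and the normalized measure $Q_{\Gamma',\tilde m^a}$. If the latter has mass zero, use only the uniform law. For $S\sim\mu_a^{\otimes n}$, the conditional mean of $U_{ij}^J$ is at most
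$$\big(1+K|\operatorname{Cov}_{\mu_a}(s_i,s_j)|+Kn^{-2}\big)^n.$$
By Lemma 5 and Markov's inequality, $S$ fails to be good with probability at most $2/n$ plus a negligible term.

Consider the quantity $-\log\big(p_{\tilde m^a}\prod_eU_e^{J_e}\big)$. On good blocks, the code length exceeds it by at most $C_dN\log n+\log2$. On other blocks the excess is at most $C_d'nN$, because of the uniform component and the bound $U_e^{J_e}\le(1+4K)^n$.

It remains to take the expectation of this quantity. Per sample, vertex $i$ contributes at most $h(m_i^a)+1/n$. By Lemma 6 and (4), an edge contributes
$$-\mu_a\Big(\log\big(1+J_{ij}(s_i-\tilde m^a_i)(s_j-\tilde m^a_j)\big)\Big)=-\frac{K^2}2V_i^aV_j^a+O(K^3)+O(1/n),$$
up to an error whose absolute value, averaged over all edges, is negligible.

Finally, encode the strata of the $M'$ samples and divide each stratum into blocks of size $n$. The strata and the at most $n2^\kappa$ leftover samples cost $O(N)$. Choose $n$ so large that $(C_d\log n+C_d'+d)/n\to0$ as $d\to\infty$. Conditional entropy is at most expected code length, which gives the claim. ∎

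## Appendix C. Distribution of the magnetizations

Let $\rho_a=N^{-1}\sum_i\delta_{m_i^a}$. If an assertion about $\overline{\lim}$ fails, it fails along a sequence with $d\to\infty$ in which $\kappa$ and $N$ grow as fast as we wish. In particular, all the negligible errors used below can be made to vanish along it. By compactness, we may also assume that $\rho_a$ converges in law to a random probability measure $\rho$ on $[-1,1]$. In Appendices C and D we work along such a sequence.

Put $q=\int m^2\,d\rho$ and $v=1-q$, and let $Z$ be a standard Gaussian variable. For a spin $s$ with mean $m$, define
$$\psi(m,\gamma)=\operatorname{Var}\big(\mathbb E[s\mid\gamma s+\sqrt\gamma Z]\big),\qquad\Psi(\gamma)=\int\psi(m,\gamma)\,\rho(dm).$$
Write $P_\gamma f(x)=\mathbb Ef(x+\sqrt\gamma Z)$. For $m=\tanh x$, a Gaussian change of measure and the identity $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$ give
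$$1-m^2-\psi(m,\gamma)=\frac{e^{-\gamma/2}P_\gamma\operatorname{sech}(x)}{\cosh x},\qquad \partial_\gamma\psi(m,\gamma)=\frac{e^{-\gamma/2}P_\gamma\operatorname{sech}^3(x)}{\cosh x}. \tag{5}$$
In particular, $0\le\partial_\gamma\psi\le1$.

**Lemma 8.** *Almost surely, $\Psi$ is strictly concave. Moreover, for every even continuous $f$ on $[-1,1]$ that is nondecreasing on $[0,1]$, almost surely*
$$\int f\,d\rho\le\mathbb E_Zf\big(\tanh(\beta^2q+\beta\sqrt qZ)\big). \tag{6}$$

*Proof.* Call a function *bell-shaped* if it is bounded, nonnegative, even and nonincreasing on $[0,\infty)$.

*Claim.* Let $\varphi$ be continuous on $[-1,1]\times[0,1]$. Suppose that for every $q'\in[0,1]$ and every bell-shaped $r$,
$$\mathbb E\big[\varphi(\tanh A,q')\cosh(A)\,r(A)\big]\ge0\quad\text{for }A\sim\mathcal N(0,\beta^2q'). \tag{7}$$
Then $\int\varphi(m,q)\,\rho(dm)\ge0$ almost surely.

To prove the claim, let $\chi(\rho)\ge0$ be the negative part of this integral. It is a bounded continuous function of $\rho$. It suffices to show
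$$\mathbb E\big[\chi(\rho_a)\,\varphi(m_i^a,1-v_a)\big]\ge-o(1), \tag{8}$$
because the left side tends to $-\mathbb E\chi(\rho)^2$.

Let $\nu$ be the Gibbs measure with vertex $i$ deleted. Let $\nu_a$ be its conditional measure and $\rho_a^-$ the empirical law of the means of $\nu_a$. Define
$$\xi(s)=\sum_{j\in\partial i}J_{ij}s_j,\qquad b_j=\nu_a(s_j),\qquad A=\sum_{j\in\partial i}J_{ij}b_j,\qquad q'=\frac1d\sum_{j\in\partial i}b_j^2 .$$
The measure $\nu_a$ is the marginal of $\mu_a$ reweighted by $1/\cosh\xi$. By Lemma 5 with $B=\partial i$, the laws $\rho_a^-$ and $\rho_a$ are negligibly far apart in the weak topology.

By Lemma 6, the neighbors of $i$ are independent under $\nu_a$ up to a negligible error. Hence, up to negligible errors,
$$m_i^a=\tanh A+O(dK^3),\qquad b_j=m_j^a+O(K),\qquad \nu_a(\cosh\xi)=e^{\beta^2(1-q')/2+O(dK^3)}\cosh A .$$
By (2), $q'-(1-v_a)\to0$ in probability. We also have the exact identity $w_a=\nu(a)\nu_a(\cosh\xi)/\nu(\cosh\xi)$. The left side of (8) therefore equals
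$$\mathbb E\sum_a\nu(a)\,\chi(\rho_a^-)\,e^{\beta^2(1-q')/2}\,\frac{\varphi(\tanh A,q')\cosh A}{\nu(\cosh\xi)}+o(1).$$

Condition on $G$, $i$, $k$ and all couplings not incident to $i$. Only the last fraction depends on the remaining couplings. We replace these, one at a time, by independent $\mathcal N(0,K^2)$ variables.

For this replacement we may approximate $\varphi$ uniformly by a polynomial, since the conditional expectation of $\cosh A$ is at most $e^{\beta^2/2}$. The denominator is at least one and dominates the absolute values of its own derivatives. So the third derivatives of the fraction are $O(\cosh A)$. By Taylor's theorem, the total replacement error is $O(dK^3)$.

The function $1/\nu(\cosh\xi)$ is even and log-concave in the $d$ couplings, because $\nu(\cosh\xi)$ is a positive combination of exponentials of linear forms. Prékopa's theorem [25] says that marginals of log-concave functions are log-concave. For Gaussian couplings, it follows that
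$$r(A)=\mathbb E\big[1/\nu(\cosh\xi)\mid A\big]$$
is even and log-concave, and hence bell-shaped. Now (7) gives (8), and the claim is proved.

To obtain (6), let $\varphi(m,q')$ be the right side of (6) at $q'$, minus $f(m)$. Under the Gaussian law reweighted by $\cosh A$, the variable $\varphi(\tanh A,q')$ has mean zero. Both it and $r(A)$ are nonincreasing in $|A|$, so their covariance is nonnegative. This verifies (7). In particular, (6) implies $\rho(\{-1,1\})=0$, and so $\Psi'>0$.

For concavity, fix $\gamma<\gamma'$ and let $g=P_\gamma\operatorname{sech}^3$. This function is even and log-concave. Take
$$\varphi(\tanh x,q')=\frac{g(x)-P_{\gamma'-\gamma}g(x)}{\cosh x},$$
extended by zero at $m=\pm1$. Translating $g$ cannot increase its value at zero or its integral over a symmetric interval. Hence it cannot increase its integral against a bell-shaped function. The product of $r$ with a centered Gaussian density is bell-shaped, so (7) holds.

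Apply the claim for all rational $\gamma<\gamma'$. By (5), $e^{\gamma/2}\Psi'(\gamma)$ is almost surely nonincreasing. Thus $\Psi'$ is strictly decreasing. ∎

## Appendix D. Proof of Theorem 1

Let $y_u=ts_u+\sqrt t\,Z_u$ be independent Gaussian observations of the spins. Under $\mu_a$, let $D^a_{R,t}(i)$ be the variance of the conditional mean of $s_i$, given $y$ and all spins at distance at least $R$ from $i$. By the Markov property, it depends only on the law of the spins in $T_R(i)$.

Let $\Psi_a$ be defined from $\rho_a$ as $\Psi$ was from $\rho$. Put
$$\Delta^a_0(t)=v_a,\qquad\Delta^a_R(t)=\Psi_a\big(t+\beta^2\Delta^a_{R-1}(t)\big).$$

**Lemma 9.** *For fixed $R$, uniformly in $t\ge0$,*
$$\mathbb E\Big|\frac1N\sum_iD_{R,t}^a(i)-\Delta_R^a(t)\Big|=o(1).$$

*Proof.* The case $R=0$ is an identity. For $R\ge1$, replace the law on $T_R(i)$ by the tree measure of Lemma 6. Means and minimum mean squared errors change negligibly.

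Delete $i$. In the branch rooted at $j\in\partial i$, let $b_j$ be the mean of $s_j$. Let $b_j'$ be its conditional mean given the observations in that branch, and put $\delta_j=\operatorname{Var}(b_j')$. Restoring $i$ changes the law of the branch by a factor $1+O(K)$, and it changes the posterior field at $j$ by at most $K$. Therefore $\delta_j=D^a_{R-1,t}(j)+O(K)$.

Write $\tau_j=\tanh J_{ij}$. The posterior mean of $s_i$ is the hyperbolic tangent of
$$y_i+\sum_j\operatorname{artanh}(\tau_jb_j')=\operatorname{artanh}(m_i^a)+y_i+\sum_j\tau_j(b_j'-b_j)+O(dK^3).$$
Given $s_i$, the branches are independent, and the law of $b_j'$ is reweighted by $(1+s_i\tau_jb_j')/(1+s_i\tau_jb_j)$. The $j$th term of the last sum thus has mean $s_iK^2\delta_j+O(K^3)$, variance $K^2\delta_j+O(K^3)$, and modulus at most $2K$.

Replacing these terms by Gaussians, with Taylor error $O(dK^3)$, gives
$$D^a_{R,t}(i)=\psi\Big(m_i^a,\ t+\frac{\beta^2}d\sum_{j\in\partial i}D^a_{R-1,t}(j)\Big)+O(dK^3)$$
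up to a negligible error. By (2), the average over neighbors can be replaced by the average over all vertices. Since $\psi$ is Lipschitz in its second argument, induction on $R$ completes the proof. ∎

We now prove the theorem. The I-MMSE identity [17] says that the entropy of a finitely supported random vector is half the integral over $t\ge0$ of its minimum mean squared error given $y$. Revealing more spins can only lower this error. Therefore, for every $t_*<\infty$,
$$\frac{\mathsf H(\mu_a)}N\ge\frac12\int_0^{t_*}\Big(v_a-\frac1N\sum_iD^a_{R,t}(i)\Big)dt .$$

Let $\Delta_R(t)$ be the iterates defined from $\rho$. They decrease to the largest solution $\Delta(t)$ of $\Delta=\Psi(t+\beta^2\Delta)$. Use $\mathsf H(\mu)\ge\sum_aw_a\mathsf H(\mu_a)$ and Lemma 9, and then let $R,t_*\to\infty$. Monotone convergence gives
$$\liminf\frac{\mathbb E\mathsf H(\mu)}N\ge\mathbb E\,\frac12\int_0^\infty(v-\Delta(t))\,dt. \tag{9}$$

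By Lemma 8, the function $\gamma-\beta^2\Psi(\gamma)$ is strictly convex. It vanishes at $0$ and tends to infinity. Let $\gamma_0$ be its largest zero. The function maps $[\gamma_0,\infty)$ increasingly onto $[0,\infty)$, and $\Delta(t)=\Psi(\gamma)$ when $t=\gamma-\beta^2\Psi(\gamma)$ and $\gamma\ge\gamma_0$.

Make this substitution in (9), and use the scalar identity $\frac12\int_0^\infty(v-\Psi)=\int h\,d\rho$. This gives
$$\begin{aligned}\frac12\int_0^\infty(v-\Delta(t))\,dt&=\frac12\int_{\gamma_0}^\infty(v-\Psi)(1-\beta^2\Psi')\,d\gamma\\&=\int h\,d\rho-\frac{\beta^2v^2}4+\frac12\Big[\int_0^{\gamma_0}\Psi-\frac{\gamma_0\Psi(\gamma_0)}2\Big].\end{aligned} \tag{10}$$
The bracket is the area between $\Psi$ and its chord. It is strictly positive unless $\gamma_0=0$.

On the other hand, Lemma 7 with $\Gamma'=\Gamma$, together with (3), yields
$$\limsup\frac{\mathbb E\mathsf H(\mu)}N\le\mathbb E\Big[\int h\,d\rho-\frac{\beta^2v^2}4\Big].$$
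Comparison with (9) and (10) proves (a). It also shows that $\gamma_0=0$ almost surely.

Hence $\Delta_R(0)\downarrow0$, and Lemma 9 gives $\lim_R\lim\mathbb ED_R(i)=0$ along every sequence of the kind fixed in Appendix C. Since $D_R$ is nonincreasing in $R$, a diagonal choice of sequence proves (b).

The equality $\gamma_0=0$ also forces $\beta^2\Psi'(0)\le1$. By (5), $\Psi'(0)=\int(1-m^2)^2d\rho$, which proves (c).

The first part of (d) follows from (6), uniformly in $q\in[0,1]$. For the second, take $f(m)=m^2$ in (6) to get $q\le\psi(0,\beta^2q)$. By (5), the right side is less than $\beta^2q$ when $q>0$. So $q=0$ if $\beta\le1$. ∎

## Appendix E. Proof of Theorem 2

Choose $\eta\in(0,1)$ so small that
$$\sqrt c\,W-\sqrt{2(W+2\eta)}\ge3\eta\qquad\text{whenever }(2+\varepsilon)/c\le W\le1. \tag{11}$$
We choose $\Lambda$ at the end. Note that $K\ge\sqrt c\,\sigma$ and $K\sim\sqrt c\,\sigma$.

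Fix $R\ge2$, and let $\mathcal F$ be generated by the spins at distance at least $R$ from $i$. Call $i$ *regular* if:

- $T_R(i)$ is a tree without pins;
- $8\sqrt{D_R(i)}\le\eta/4$;
- the matrix $\sum_aw_a\operatorname{Cov}_{\mu_a}(s_{\partial i})$ has norm at most $2+\beta^2$.

By Lemma 6 and (4), the off-diagonal entries of this matrix have modulus at most $K^2$, up to negligible errors. Together with Theorem 1(b), this gives $\lim_R\overline{\lim}\,\mathbb P(i\text{ is not regular})=0$.

For regular $i$, decompose
$$s_i=m_i^a+\delta+\zeta,\qquad\delta=\mu(s_i\mid\mathcal F)-m_i^a,\qquad\zeta=s_i-\mu(s_i\mid\mathcal F).$$
Then $\mu(\delta^2)=D_R(i)$. Regard functions of the spins as vectors indexed by the samples, with inner product $\langle f,g\rangle_M=M^{-1}\sum_lf(s^{(l)})g(s^{(l)})$. Let $\Pi$ be the orthogonal projection that centers within strata, so that $x_u=\Pi s_u$. Put $g_u=\langle\zeta,x_u\rangle_M$.

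The sampling statements below hold with conditional probability tending to one as $N\to\infty$, uniformly in $\Gamma$, $k$ and regular $i$, once $d$ is large enough.

*Step 1: the weights.* Given the stratum sizes $M_a$, the variables $\sqrt{M_a}(\hat m_u^a-m_u^a)$ are independent over $a$ and sub-Gaussian with variance proxy one. Hence $\exp\big(\frac14\sum_aM_a(\hat m_u^a-m_u^a)^2\big)$ has expectation at most $2^{2^\kappa}$. A union bound gives $\sum_a\hat w_a(\hat m_u^a-m_u^a)^2\le8\sigma^2$ for all $u$. Since also $\hat w-w\to0$,
$$\max_u|\hat W_{iu}-W_{iu}|=O(K)\le\eta/8. \tag{12}$$

*Step 2: non-neighbors.* Let $u\notin\partial i\cup\{i\}$. Given $\mathcal F$, the spins in the ball follow an Ising measure on a tree, and all other spins are fixed. By (4), $|\operatorname{Cov}(s_i,s_u\mid\mathcal F)|\le K^2$. Thus $Y_u=\zeta(s_u-m_u^a)$ has mean of modulus at most $K^2$.

Given $\mathcal F$, the squares $\zeta^2$ and $(s_u-m_u^a)^2$ are affine in $s_i$ and $s_u$ respectively. Also $|\mu(\zeta^2\mid\mathcal F)-V_i^a|\le2|\delta|$. Therefore
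$$\mu(Y_u^2)\le W_{iu}+8\sqrt{D_R(i)}+4K^2 .$$
Since $|Y_u|\le4$, Bernstein's inequality shows that its empirical mean deviates from its mean by more than $\sigma\sqrt{2(W_{iu}+3\eta/4)}$ with probability at most
$$2\exp\Big(-\frac{W_{iu}+3\eta/4}{W_{iu}+\eta/2}\log N\Big)\le2N^{-1-\eta/8}.$$

The empirical mean of $Y_u$ differs from $g_u$ by at most $2\sum_a|\langle\zeta,\mathbf 1_a\rangle_M|$. This bound does not depend on $u$, and it tends to zero with $N$ because $\mu_a(\zeta)=0$. Using (12) and $K^2=o(\sigma)$, we conclude that
$$|g_u|\le\lambda_{iu}\qquad\text{for all }u\notin\partial i\cup\{i\}. \tag{13}$$

*Step 3: neighbors.* For $j\in\partial i$, the law of large numbers shows that $g_j$ approaches $\mu(\operatorname{Cov}(s_i,s_j\mid\mathcal F))$. In particular $|g_j|\le2K$. The spins generating $\mathcal F$ are at distance at least $R-1$ from $j$, so (4) gives
$$|g_j-J_{ij}W_{ij}|\le2K\Big(\sqrt{D_R(i)}+\sqrt{D_{R-1}(j)}\Big)+O(K^2).$$
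Call $j$ *exceptional* if the right side exceeds $\eta\sigma$. By Theorem 1(b), the expected fraction of exceptional neighbors vanishes under $\lim_R\overline{\lim}$. By (11) and (12), every strong, non-exceptional neighbor satisfies
$$|g_j|-\lambda_{ij}\ge2\eta\sigma. \tag{14}$$

*Step 4: the regression.* Up to a constant, the objective in (1) equals
$$\Big[-\sum_ug_u\theta_u+\frac\Lambda2\|\theta\|_2^2+\sum_u\lambda_{iu}|\theta_u|\Big]+\frac12\Big\|\Pi\delta-\sum_u\theta_ux_u\Big\|_M^2 .$$
The bracket is $\Lambda$-strongly convex. Its minimizer $\theta^*$ is given by $\Lambda\theta_u^*=\operatorname{sign}(g_u)(|g_u|-\lambda_{iu})_+$. Comparing the objective at $\hat\theta$ and $\theta^*$ gives
$$\Lambda\|\hat\theta-\theta^*\|_2^2\le\Big\|\Pi\delta-\sum_u\theta_u^*x_u\Big\|_M^2 .$$
By (13), $\theta^*$ is supported on $\partial i$, so $\|\theta^*\|_2^2\le4\beta^2/\Lambda^2$. By the law of large numbers, $\|\delta\|_M^2\le D_R(i)+\Lambda^{-2}$, and the Gram matrix of $(x_j)_{j\in\partial i}$ has norm at most $3+\beta^2$. Hence
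$$\|\Lambda\hat\theta-\Lambda\theta^*\|_2^2\le2\Lambda D_R(i)+C_\beta/\Lambda. \tag{15}$$

By (13) and (14), each false positive contributes at least $\eta^2\sigma^2$ to the left side of (15). So does each missed neighbor that is strong and non-exceptional. For large $N$, the number of such errors is therefore at most
$$\frac{2cd}{\beta^2\eta^2}\Big(2\Lambda D_R(i)+\frac{C_\beta}\Lambda\Big).$$

At any vertex and for any data, comparison with $\theta=0$ gives $\|\Lambda\hat\theta\|_2^2\le\Lambda$. So a vertex that is not regular, or at which a sampling statement fails, causes at most $d+\Lambda/(\eta\sigma)^2$ errors. This is at most $d$ times a constant depending on $\beta,c,\eta,\Lambda$.

Choose $\Lambda$ so that $2cC_\beta/(\beta^2\eta^2\Lambda)\le\varepsilon/2$. Sum over $i$, divide by $|E|=dN/2$, take $\overline{\lim}$, and let $R\to\infty$. ∎

## Appendix F. Proofs of Theorem 3 and Corollary 4

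Let $\Gamma'$ and $X'$ be as in Lemma 7. Let $Y$ be any further information such that $X'$ is independent of $(\Gamma',k,Y)$ given $\Gamma$. Subtract $\mathsf H(X'\mid\Gamma)=M'\,\mathbb E\mathsf H(\mu)$ from the bound of that lemma. By Theorem 1(a) and (3),
$$\frac{\mathsf I(\Gamma;X'\mid\Gamma',\mathcal L,Y)}{\log N}\le\frac{c'}2\,\mathbb E\sum_{e\in\Gamma\setminus\Gamma'}W_e+o(|E|). \tag{16}$$

Any random set $S$ of signed pairs satisfies
$$\mathsf H(S)\le\mathbb E|S|\log N+N, \tag{17}$$
because $\sum_SN^{-|S|}\le(1+2/N)^{N^2/2}\le e^N$.

**Proof of Theorem 3.** By conditioning on its random seed, we may assume that the estimator is a function of $k$ and the data $X$.

Let $B$ be the set of edges whose weight lies in a given interval, and put $\Gamma_0=\Gamma\setminus B$. Let $F$ be the set $\hat E\cap B$ with its true signs. From $\mathsf H(\Gamma)\ge|E|\log N-O(N)$ and (17),
$$\mathsf H(\Gamma\mid\Gamma_0,\mathcal L)\ge\mathbb E|B|\log N-O(N).$$
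The set $F$ consists of at most $dN/2$ of the at most $N\log N$ reported pairs, so $\mathsf H(F\mid X,\mathcal L)=O(N\log\log N)$. Applying (16) to $X$ therefore gives
$$\frac{\mathsf H(\Gamma\mid\Gamma_0,\mathcal L,X,F)}{\log N}\ge\mathbb E|B|-\frac c2\,\mathbb E\sum_{e\in B}W_e-o(|E|). \tag{18}$$

Fix $\alpha\in(0,1)$, and first take $B=\{e:W_e<\alpha\}$. By (17), the left side of (18) is at most $\mathbb E|B\setminus F|+o(|E|)$. Thus
$$\mathbb E|F|\le\frac{c\alpha}2|E|+o(|E|). \tag{19}$$

The other weak edges are covered by finitely many disjoint bands
$$B=\{e:z\le W_e<(1+\alpha)z\},\qquad z=\alpha(1+\alpha)^j,\quad j\ge0,\quad cz\le2-\varepsilon.$$
For such a band, put $c_*=2(1+\alpha)/z>c$. Draw fresh samples $X'$ so that $X$ and $X'$ together contain $\lceil c_*\log N/K^2\rceil$ samples.

At this larger sample size every edge of $B$ is strong. Theorem 2, with arbitrarily small tolerance, supplies a list of $O(N)$ pairs that misses an arbitrarily small multiple of $|E|$ edges of $B$ in expectation. Specifying which listed pairs are edges, and their signs, costs $O(N)$. Encoding the missed edges by (17) gives
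$$\mathsf H(\Gamma\mid\Gamma_0,\mathcal L,X,X')=o(|E|\log N).$$

Now apply (16) to $X'$, with $\Gamma'=\Gamma_0\cup F$ and $Y=(X,F)$. It follows that
$$\frac{\mathsf H(\Gamma\mid\Gamma_0,\mathcal L,X,F)}{\log N}\le\frac{c_*-c}2\,\mathbb E\sum_{e\in B\setminus F}W_e+o(|E|).$$
Combining this with (18),
$$\frac{c_*-c}2\,\mathbb E\sum_{e\in F}W_e\le\mathbb E\sum_{e\in B}\Big(\frac{c_*W_e}2-1\Big)+o(|E|)\le3\alpha\,\mathbb E|B|+o(|E|).$$
Since $(c_*-c)z\ge\varepsilon$, we obtain $\mathbb E|F|\le(6\alpha/\varepsilon)\,\mathbb E|B|+o(|E|)$.

Sum over the bands and add (19). This gives
$$\mathbb E|\hat E\cap E^-_\varepsilon|\le\Big(\frac{c\alpha}2+\frac{6\alpha}\varepsilon+o(1)\Big)|E|,$$
uniformly over admissible estimators. Let $\alpha\to0$. ∎

**Proof of Corollary 4.** If $\beta\le1$, Theorem 1(d) shows that $W_e\to1$ in probability for a uniform edge. Theorems 2 and 3 then give (a).

By (3), Jensen's inequality and Theorem 1(c), $\mathbb E\sum_eW_e\le(\beta^{-2}+o(1))|E|$. By Markov's inequality, the expected fraction of edges outside $E^-_\varepsilon$ is at most $c/((2-\varepsilon)\beta^2)+o(1)$. Apply Theorem 3 and let $\varepsilon\to0$ to obtain (b).

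Finally, if $W_{ij}<z^2/2$, then strata of total probability at least $1/2$ have $\min(V_i^a,V_j^a)\le z$. By Theorem 1(d), the expected fraction of such edges is arbitrarily small for small $z$. For large $c$, all the other edges are strong, and Theorem 2 gives (c). ∎
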